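\documentclass[final,3p,times]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\vr}{v_{\mathrm{ref}}}
\newcommand{\dvr}{\dot v_{\mathrm{ref}}}
\newcommand{\dr}{d_{\mathrm{ref}}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\begin{frontmatter}

\title{Nonlinear wave-absorbing controller for collision-free double-integrator platoons of any length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The paper develops wave-absorbing control for arbitrarily large manoeuvres of a vehicular platoon. The vehicles are double integrators without input limits or delays. They keep a constant spacing and do not communicate, and an in-platoon vehicle measures only the distances and relative velocities to its two neighbours. We show that a symmetric bidirectional spring-damper controller obeys a maximum principle in nonlinear wave variables exactly when its spring is hardening and its damping is the square root of its stiffness. With such a controller, a barrier at contact and a wave absorber on the leader, the platoon is collision-free from every admissible initial state. The bounds on distances, velocities and accelerations do not depend on the number $N$ of vehicles. Starting from a steady formation, no vehicle leaves the range of the initial and commanded velocities. If the spring is linear near the reference distance, every vehicle settles in time $O(N)$, which is the optimal order. Settling in mean square takes time $O(N)$ for all springs and dampers whose slopes stay between positive constants. For smooth strictly hardening springs, the limit $N\to\infty$ yields exponentially decaying entropy solutions of the boundary-damped $p$-system for arbitrarily large bounded data.
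\end{abstract}

\end{frontmatter}

\section{INTRODUCTION}

\subsection{Safe vehicular platooning}
A platoon should change its velocity and spacing quickly, and its vehicles must never touch. Both tasks are hardest when the reference distance is constant and the vehicles do not communicate. Behind a leader with a prescribed trajectory, linear controllers then face fundamental limits on \emph{string stability} \cite{Swaroop}. This was shown for predecessor following in \cite{Seiler} and for symmetric bidirectional control in \cite{Barooah}. A linear asymmetric controller that attenuates disturbances acting on the leader was given in \cite{Farnam}.

Guarantees of safety usually rely on more information or on a different spacing policy. The controllers of \cite{Lunze}, \cite{KTP1} and, most recently, \cite{Trakas} avoid collisions, the last one even under input limits. In all three, each vehicle measures its own velocity and the spacing grows with that velocity. The nonlinear bidirectional controllers of \cite{Monteil} and \cite{KTP2} supply a reference to every vehicle. For nonlinear symmetric bidirectional control with relative measurements only, global asymptotic stability was proved in \cite{Hao}, where the convergence rate was left to simulations. That proof uses the total energy of the platoon. The energy of a manoeuvre is proportional to the number of vehicles, so it cannot provide a length-independent margin for a single distance.

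\subsection{Wave-based control and nonlinear waves}
Martinec, Herman, Hur\'ak and \v{S}ebek \cite{MHHS} brought the wave-based control of flexible structures \cite{OConnor} to platooning. They kept the symmetric bidirectional controller and let one or both end vehicles absorb the travelling wave. They obtained $L_2$ string stability, and their simulations indicate that the settling time grows linearly with the platoon length instead of quadratically. Non-identical agents were treated in \cite{MHS}. The method rests on a transfer function and is therefore linear. As pointed out in \cite{MHHS}, it does not exclude collisions, in particular when the platoon decelerates.

The natural remedy is a controller that stiffens at short distances. Then, however, the forward and backward waves interact and can steepen into shocks. For the corresponding partial differential equation, the \emph{$p$-system}, pointwise bounds come from invariant regions of the Riemann invariants \cite{CCS,DiPerna,Hoff}. We borrow this idea. The classical construction needs diffusion in the equations for both the velocity and the distance, whereas a vehicle controls only its acceleration. We get around this by staggering the Riemann invariants between vehicles and links and by adding two more variables. One of them is a discrete form of the effective velocity of viscous fluids \cite{BD}. A variable like our backward wave appears in the traffic model of \cite{AR}. The linear case of our in-platoon law factors into two first-order consensus operators, as in serial consensus; see \cite{HT}, which also treats nonlinear compositions of globally Lipschitz operators.

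\subsection{Objective of the paper}
We ask whether a single controller, with no communication and no knowledge of the number $N$ of followers, can make large manoeuvres both safe and fast for every $N$. For double integrators without input limits or delays the answer is yes. The contributions are as follows.

a) A hardening spring with matched damping gives a maximum principle. With a barrier at contact and an absorbing leader, it yields global collision avoidance, $L_\infty$ string stability with gain one from the velocity command, and bounded accelerations, all uniformly in $N$ (Theorem~\ref{th:safe}). No other spring-damper law obeys this principle (Proposition~\ref{pr:nec}).

b) If the spring is also linear near the reference distance, one absorber brings the largest error in the platoon below $\varepsilon$ in time $O(N+\ln(1/\varepsilon))$, for manoeuvres of any fixed size (Theorem~\ref{th:settle}). The order $N$ is optimal among nearest-neighbour controllers with bounded gains (Proposition~\ref{pr:low}).

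c) Matching and hardening are not needed for settling in mean square. Whenever stiffness and damping stay between positive constants, one absorber makes the energy decay at a rate of order $1/N$ (Theorem~\ref{th:energy}).

d) For smooth strictly hardening springs, long platoons converge along a subsequence to an exponentially decaying entropy solution of the boundary-damped $p$-system, for bounded data of any size (Corollary~\ref{co:pde}). The closest stabilization results known to us concern small smooth data \cite{GL}, small data of bounded variation \cite{CEGGP}, or systems of scalar conservation laws \cite{BCH}.

Section~\ref{s:local} defines the local controller, and Sections~\ref{s:waves} and~\ref{s:ends} describe the waves inside the platoon and on its ends. Section~\ref{s:main} contains the main results, which Section~\ref{s:eval} evaluates on an example. The longer proofs are collected in three appendices.

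\section{LOCAL CONTROL OF THE VEHICLES}
\label{s:local}
The vehicles are indexed by $n=0,\dots,N$, where $N\ge1$ and $n=0$ is the leader. They obey
\begin{equation}
\dot x_n=v_n,\qquad \dot v_n=u_n+w_n,
\end{equation}
where $u_n$ is the control input and $w_n$ is a disturbance. The distances $d_n=x_{n-1}-x_n$, $1\le n\le N$, must stay in an interval $I=(d_{\min},d_{\max})$ with $0\le d_{\min}<d_{\max}\le\infty$. A finite $d_{\max}$ may represent the sensor range. A state is \emph{admissible} if all its distances lie in $I$. It is a \emph{steady formation} if all velocities agree and all distances equal the reference distance $\dr\in I$.

The controller is determined by one function $c(d)$, the wave speed at distance $d$.

\begin{assumption}\label{as}
The function $c:I\to(0,\infty)$ is locally Lipschitz. It is nonincreasing below $\dr$ and nondecreasing above $\dr$ (hardening). The function $V(d)=\int_{\dr}^{d}c(z)\dd z$ maps $I$ onto $\mathbb R$ (barrier).
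\end{assumption}

Each link acts as a spring of stiffness $c^2$ in parallel with a damper of coefficient $c$,
\begin{equation}
u_n=F_n-F_{n+1},\qquad F_n=\sigma(d_n)+c(d_n)\dot d_n\quad(1\le n\le N),\qquad \sigma(d)=\int_{\dr}^{d}c(z)^2\dd z.
\label{eq:law}
\end{equation}
We call this damping \emph{matched}. The end terms $F_0$ and $F_{N+1}$ are chosen in Section~\ref{s:ends}. The reference distance cancels from $u_n$ for $0<n<N$. Hence an in-platoon vehicle needs neither the references, nor its own velocity, nor its index, nor $N$.

We write $c_0=c(\dr)$ and fix a number $L\ge0$ such that $c(d)=c_0$ for $|d-\dr|\le L/c_0$. This set of distances is the \emph{linear zone}. The choice $L=0$ is always possible. Any minimizer of $c$ can serve as $\dr$, so the end vehicles can select a new spacing in the linear zone without informing the others.

\section{NONLINEAR WAVE VARIABLES}
\label{s:waves}

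\subsection{Mathematical model of the waves}
Let $p_n=V(d_n)$ for $1\le n\le N$ and $p_0=p_{N+1}=0$. Put $S=\sigma\circ V^{-1}$, so that $S'=c\circ V^{-1}$. By Assumption~\ref{as},
\begin{equation}
S(0)=0,\qquad S'\ge c_0,\qquad S\text{ is convex on }[-L,\infty)\text{ and concave on }(-\infty,L].
\label{eq:S}
\end{equation}
We abbreviate $c_n=S'(p_n)$, which agrees with the meaning of $c_0$. For $1\le n\le N$,
\begin{equation}
\dot p_n=c_n(v_{n-1}-v_n),\qquad F_n=S(p_n)+c_n(v_{n-1}-v_n).
\label{eq:pF}
\end{equation}
The end terms will have the form $F_0=c_0(v_{-1}-v_0)$ and $F_{N+1}=c_0(v_N-v_{N+1})$ with virtual velocities $v_{-1}$ and $v_{N+1}$. The second formula in (\ref{eq:pF}) therefore holds for them as well.

The \emph{wave variables} of vehicle $n$ are the four quantities
\begin{equation}
v_n,\qquad A_n=v_n+p_{n+1},\qquad B_n=v_n-p_n,\qquad W_n=v_n-p_n+p_{n+1}.
\label{eq:vars}
\end{equation}
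We also set $A_{-1}=v_{-1}$ and $B_{N+1}=v_{N+1}$. With the Taylor remainder
\[
Q(p,q)=S(q)-S(p)-S'(p)(q-p),
\]
the platoon is described by
\begin{align}
\dot A_n&=c_n(A_{n-1}-A_n)-Q(p_n,p_{n+1})+w_n, &&0\le n<N,\label{eq:A}\\
\dot B_n&=c_{n+1}(B_{n+1}-B_n)+Q(p_{n+1},p_n)+w_n, &&0<n\le N,\label{eq:B}\\
\dot v_n&=c_n(A_{n-1}-v_n)+c_{n+1}(B_{n+1}-v_n)-Q(p_n,0)+Q(p_{n+1},0)+w_n, &&0\le n\le N,\label{eq:v}\\
\dot W_n&=\kappa_n(v_n-W_n)+w_n, &&0<n<N.\label{eq:W}
\end{align}
Here $\kappa_n\ge c_0$ is the mean value of $S'$ between $p_n$ and $p_{n+1}$.

To obtain (\ref{eq:A}), note that $\dot p_{n+1}$ cancels the rear damper, so that
\[
\dot A_n=S(p_n)-S(p_{n+1})+c_n(v_{n-1}-v_n)+w_n,
\]
and substitute $v_{n-1}-v_n=A_{n-1}-A_n+p_{n+1}-p_n$. In (\ref{eq:B}) the front damper cancels, and $v_{n+1}-v_n=B_{n+1}-B_n+p_{n+1}-p_n$. Equation (\ref{eq:v}) follows from $v_{n-1}=A_{n-1}-p_n$ and $v_{n+1}=B_{n+1}+p_{n+1}$. In (\ref{eq:W}) both dampers cancel, which leaves $S(p_n)-S(p_{n+1})=\kappa_n(v_n-W_n)$.

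These equations cover all wave variables, because $B_0=v_0$, $W_0=A_0$, $A_N=v_N$ and $W_N=B_N$. The distances are recovered from
\begin{equation}
\dot p_n=c_n(A_{n-1}-B_n-2p_n),\qquad 1\le n\le N.
\label{eq:p}
\end{equation}

\subsection{Relation to the wave transfer function}
In the linear zone $Q$ vanishes. The wave $A$ then travels towards the rear and the wave $B$ towards the leader, each through
\begin{equation}
G(s)=\frac{c_0}{s+c_0}.
\end{equation}
This function solves $G+G^{-1}=2+s^2/(c_0s+c_0^2)$, so it is the wave transfer function of \cite{MHHS} for the controller (\ref{eq:law}). Matched damping removes the square root, and no approximation is needed.

\subsection{Sign of the nonlinear terms}
Outside the linear zone the terms $Q$ couple the waves. They can be large and have either sign. The key observation is that their sign is favourable whenever the variable in question is close to the extreme one. For a wave variable $Y$, let $\rho_Y$ be the sum of the $Q$-terms in its equation, taken with their signs.

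\begin{lemma}\label{le:sign}
Let $Y$ be a wave variable of vehicle $n$. If all four wave variables of this vehicle are at most $M$ and $Y\ge M-L$, then $\rho_Y\le0$. If all four are at least $m$ and $Y\le m+L$, then $\rho_Y\ge0$.
\end{lemma}

\begin{proof}
By (\ref{eq:S}), $Q(p,q)\ge0$ for $p,q\ge-L$, and $Q(p,q)\le0$ for $p,q\le L$. Consider the first statement.

For $Y=A_n$ we have $p_n=A_n-W_n\ge-L$ and $p_{n+1}=A_n-v_n\ge-L$. Hence $Q(p_n,p_{n+1})\ge0$.

For $Y=B_n$ we have $p_n=v_n-B_n\le L$ and $p_{n+1}=W_n-B_n\le L$. Hence $Q(p_{n+1},p_n)\le0$.

For $Y=v_n$ we have $p_n=v_n-B_n\ge-L$ and $p_{n+1}=A_n-v_n\le L$. Hence $Q(p_n,0)\ge0\ge Q(p_{n+1},0)$.

Equation (\ref{eq:W}) has no $Q$-term. The second statement follows on replacing $v_n$, $p_n$ and $S(p)$ by $-v_n$, $-p_n$ and $-S(-p)$, which preserves (\ref{eq:S}).
\end{proof}

\section{WAVES ON THE PLATOON ENDS}
\label{s:ends}

\subsection{The forced end}
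A \emph{forced leader} ignores its followers and moves with $v_0=\vr(t)$. For such a leader we put $w_0=\dvr$. Since $v_1=B_1+A_0-v_0$, the equations for $n=0$ are replaced by
\begin{equation}
\dot A_0=c_1\big((2\vr-B_1)-A_0\big)+w_0 .
\label{eq:forced}
\end{equation}
The deviation of the incoming wave from $\vr$ is reflected with the opposite sign.

\subsection{The free end}
A \emph{free rear end} only follows its predecessor, so $F_{N+1}=0$ and $v_{N+1}=v_N$. Then $B_{N+1}=A_N$, and the wave is reflected with the same sign. In this case (\ref{eq:v}) shows that (\ref{eq:A}) holds for $n=N$ too.

\subsection{The absorbing end}
An \emph{absorbing leader} and an \emph{absorbing rear end} use, respectively,
\begin{equation}
u_0=c_0(\vr-v_0)-F_1,\qquad u_N=F_N+c_0(\vr-v_N).
\label{eq:abs}
\end{equation}
This means $A_{-1}=\vr$ and $B_{N+1}=\vr$, respectively. The absorber is an ordinary cruise controller of gain $c_0$ added to the link force.

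For every choice of ends, each wave variable other than the velocity of a forced leader thus satisfies
\begin{equation}
\dot Y=\sum_i a_i(Y_i-Y)+\rho_Y+w_n,\qquad a_i\ge c_0 ,
\label{eq:gen}
\end{equation}
with one or two \emph{inputs} $Y_i$. An input is a wave variable, or $\vr$, or $2\vr-B_1$. The last case occurs only in (\ref{eq:forced}).

\section{NONLINEAR WAVE-ABSORBING CONTROLLER}
\label{s:main}
We use the three configurations of \cite{MHHS}. The \emph{front-sided} controller has an absorbing leader and a free rear end, so only the leader knows $\vr$. The \emph{rear-sided} controller has a forced leader and an absorbing rear end. The \emph{two-sided} controller absorbs on both ends.

\subsection{Collision avoidance and string stability}

\begin{theorem}\label{th:safe}
Let Assumption~\ref{as} hold and $w_n=0$, and use the front-sided or the two-sided controller. Take any admissible initial state and any bounded measurable command $\vr(t)$. Let $[m,M]$ contain the initial wave variables and all values of $\vr$. Then the solution exists and is admissible for all $t\ge0$, and all wave variables stay in $[m,M]$. Moreover, for all $n$ and $t$,
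\begin{equation}
m\le v_n(t)\le M,\qquad
|V(d_n(t))|\le\max\Big\{|V(d_n(0))|,\frac{M-m}{2}\Big\},\qquad
|u_n(t)|\le2\bar c\,(M-m),
\label{eq:safe}
\end{equation}
where $\bar c=\max\{c(d):|V(d)|\le M-m\}$.
\end{theorem}

\begin{proof}
The vector field is locally Lipschitz on the admissible states, so there is a unique maximal solution. Let $Z(t)$ be the largest wave variable. It is locally absolutely continuous, and for almost every $t$ its derivative equals that of any variable $Y$ attaining the maximum. If $Z(t)>M$, all inputs of $Y$ are at most $Y$, and Lemma~\ref{le:sign} with the level $Z(t)$ gives $\rho_Y\le0$. By (\ref{eq:gen}), $\dot Z\le0$ almost everywhere on $\{Z>M\}$. Hence $Z\le M$. The lower bound $m$ is obtained in the same way.

It follows that $|p_n|=|v_n-B_n|\le M-m$. Because $V$ is onto $\mathbb R$, the distances stay in a compact subset of $I$, and the solution is global. The bound on $V(d_n)$ follows from (\ref{eq:p}) and $|A_{n-1}-B_n|\le M-m$.

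Finally, (\ref{eq:S}) gives $S(p_n)=\theta c_np_n$ for some $\theta\in[0,1]$. Thus $F_n=c_n(v_{n-1}+\theta p_n-v_n)$, where $v_{n-1}+\theta p_n$ lies between $v_{n-1}$ and $A_{n-1}$. Therefore $|F_n|\le\bar c(M-m)$ for $0\le n\le N+1$.
\end{proof}

None of these bounds contains $N$. If the initial velocities and the command lie in $[v_-,v_+]$ and $|V(d_n(0))|\le P$ for all $n$, one can take $[m,M]=[v_--2P,\,v_++2P]$.

For a steady formation with velocity $\bar v$ we have $P=0$. Then no vehicle reverses or exceeds a speed limit unless $\bar v$ or the command does, however often the command changes. Since $c_0|d-\dr|\le|V(d)|$, we also obtain
\begin{equation}
\|v_n-\bar v\|_\infty\le\|\vr-\bar v\|_\infty,\qquad c_0\|d_n-\dr\|_\infty\le\|\vr-\bar v\|_\infty .
\end{equation}
This is $L_\infty$ string stability with gain one, for signals of any size.

\subsection{Settling time}
We measure the error of the platoon by
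\[
R(t)=\max_Y|Y(t)-\vr(t)|,
\]
where $Y$ runs over the wave variables of all vehicles. It controls every vehicle, because $|v_n-\vr|\le R$ and $c_0|d_n-\dr|\le|p_n|\le2R$. Define also
\[
\Omega(t)=\int_0^t\max_n|w_n-\dvr|\dd t',\qquad \pi_j(t)=e^{-c_0t}\sum_{i=0}^{j-1}\frac{(c_0t)^i}{i!}.
\]

\begin{theorem}\label{th:settle}
Let Assumption~\ref{as} hold, let $\vr$ be locally absolutely continuous and let the $w_n$ be locally integrable. For every choice of ends and every admissible initial state, the solution exists and is admissible for all $t\ge0$, and
\begin{equation}
R(t)\le R(0)+\Omega(t).
\label{eq:R1}
\end{equation}
Let $J=2N+3$ if exactly one end absorbs, and $J=N+2$ if both do. In these cases
\begin{equation}
R(t)\le R(0)-\min\{R(0),L\}\,\big(1-\pi_J(t)\big)+\Omega(t).
\label{eq:R2}
\end{equation}
If in addition $L>0$, the following hold.

i) Let $\Omega\equiv0$, $0<\varepsilon<R(0)$ and $k=\lceil R(0)/L\rceil$. Then $R(t)\le\varepsilon$ for all
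\begin{equation}
t\ge\frac{k}{c_0}\Big(\sqrt J+\sqrt{\ln(kL/\varepsilon)}\Big)^2 .
\label{eq:T}
\end{equation}

ii) If $|w_n-\dvr|\le\bar w\le c_0L/(8J)$ for all $n$ and almost all $t$, then $R(t)\le R(0)+12J\bar w/c_0$ for all $t\ge0$.
\end{theorem}

The proof is given in \ref{ap:settle}. Its idea is that the outer layer of thickness $L$ of the waves is carried out of the platoon at least as fast as in the linear case. Each passage removes one such layer, whatever happens in the layers beneath it.

Estimate (\ref{eq:R1}) also covers an emergency in which the leader cannot afford to absorb. Let a forced leader brake monotonically from a steady formation by $\Delta v$, at an arbitrary rate, with undisturbed followers. Then $R\le\Delta v$, and (\ref{eq:p}) gives
\begin{equation}
d_n(t)\ge V^{-1}(-\Delta v)>d_{\min}\qquad\text{for all }n,\ t\text{ and }N.
\label{eq:emerg}
\end{equation}
The followers may then undershoot the final velocity.

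\subsection{Optimality and necessity}
With a forced leader and a free rear end, the slowest mode of the linearized platoon decays at a rate of order $N^{-2}$ \cite{Hao}. The order $N$ achieved by the absorber cannot be improved. This follows from a standard propagation estimate in the spirit of \cite{LR}.

\begin{proposition}\label{pr:low}
Consider platoons with arbitrary controllers that start in a steady formation with velocity $\bar v$. Let $\chi_n$ be the deviation from this formation of the state of vehicle $n$, including its controller states, in a norm with $|v_n-\bar v|\le|\chi_n|$. Assume that
\[
|\dot\chi_n|\le\Lambda\big(|\chi_{n-1}|+|\chi_n|+|\chi_{n+1}|\big)\quad(0<n<N),\qquad |\chi_0|,|\chi_N|\le K,
\]
with $\Lambda$ and $K$ independent of $N$. Then, for $j=\lfloor N/2\rfloor$, the maximum of $|v_j(t)-\bar v|$ over $0\le t\le N/(16\Lambda)$ tends to zero as $N\to\infty$.
\end{proposition}

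\begin{proof}
The function $Z=\sum_{0<n<N}2^{-|n-j|}|\chi_n|$ satisfies $Z(0)=0$ and $\dot Z\le4\Lambda Z+4\Lambda K2^{-j}$. On the stated interval, $|\chi_j|\le Z\le K2^{-j}e^{N/4}$. This tends to zero because $(\ln2)/2>1/4$.
\end{proof}

Suppose that such a platoon stops without reversing and restores its distances. The leader then covers the same path as vehicle $j$, which is at least of order $\bar vN$. The slow response of an absorbing leader is therefore unavoidable if overshoot is to be excluded.

The maximum principle also determines the form of the controller.

\begin{proposition}\label{pr:nec}
Let $N\ge3$, $w_n=0$ and $F_n=\sigma(d_n)+b(d_n)\dot d_n$, where $\sigma\in C^1$, $\sigma(\dr)=0$ and $b$ is locally Lipschitz. Use the front-sided ends with any leader gain. Form the variables (\ref{eq:vars}) with any $V\in C^1$ such that $V'>0$ and $V(\dr)=0$. Suppose that every interval containing a constant $\vr$ and the initial wave variables continues to contain the wave variables. Then $b=V'$ and $\sigma'=b^2$, and $b$ is nonincreasing below $\dr$ and nondecreasing above it.
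\end{proposition}

\begin{proof}
Let all distances equal $\dr$ except $d_2$ and $d_3$, with $p=V(d_2)\ge0$ and $q=V(d_3)\ge0$. Take $v_1=M-p$, $v_2=M-q$ and $v_3=M-z$ with $z\ge0$. Let $\vr$ and the other velocities equal $M$. All wave variables are then at most $M$, and $A_2=M$. Hence
\[
0\ge\dot A_2=\sigma(d_2)-\sigma(d_3)+b(d_2)(q-p)+\big(V'(d_3)-b(d_3)\big)(z-q).
\]
Letting $z\to\infty$ gives $V'\le b$ above $\dr$. The choice $p=q>0$, $z=0$ gives $V'\ge b$. What remains is $S(q)\ge S(p)+b(V^{-1}(p))(q-p)$ for all $p,q\ge0$ in the range of $V$, where $S=\sigma\circ V^{-1}$. So $S$ is convex there, with derivative $b\circ V^{-1}$. This means that $\sigma'=b^2$ and that $b$ is nondecreasing. Distances below $\dr$ are treated by reversing all signs and using the lower end of the interval.
\end{proof}

\subsection{Controllers without matching}
Fast settling in mean square survives when the structure (\ref{eq:law}) is dropped. Let
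\[
E=\frac12\sum_{n=0}^N(v_n-\vr)^2+\sum_{n=1}^N\Phi(d_n),\qquad \Phi(d)=\int_{\dr}^d\sigma(z)\dd z .
\]

\begin{theorem}\label{th:energy}
Let $\vr$ be constant and $\dot v_n=F_n-F_{n+1}$, where
\[
F_0=\beta(\vr-v_0),\qquad F_n=\sigma(d_n)+b_n(t)\dot d_n\quad(1\le n\le N),\qquad F_{N+1}=0,
\]
with $\sigma\in C^1$ and $\sigma(\dr)=0$. Suppose that $\beta$ and all $b_n(t)$ lie in $[1/K,K]$. Suppose that the same holds for $\sigma'$ on an interval containing $\dr$ and all distances along the solution. Then there is $\lambda>0$, depending only on $K$, such that
\begin{equation}
E(t)\le3e^{-\lambda t/N}E(0).
\label{eq:E}
\end{equation}
\end{theorem}

The proof is given in \ref{ap:energy}. The initial state need not be small, and the coefficients $b_n$ may depend on the state. For the front-sided controller (\ref{eq:law}), Theorem~\ref{th:safe} supplies a constant $K$ that depends only on $c$ and $M-m$. So even for $L=0$, the mean squared error settles in time $O(N)$, and the largest error in time $O(N\ln N)$.

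\subsection{The limit of long platoons}
Let $\vr=0$, which amounts to using a moving frame. For the front-sided controller, define the step function
\[
U^N(\tau,y)=(d_n,v_n)(N\tau)\qquad\text{for }(n-1)/N<y\le n/N .
\]
The formal limit is the $p$-system with a damped end,
\begin{equation}
\partial_\tau d+\partial_yv=0,\qquad\partial_\tau v+\partial_y\sigma(d)=0,\qquad
\sigma(d)=-c_0v\ \text{ at }y=0,\qquad\sigma(d)=0\ \text{ at }y=1 .
\label{eq:pde}
\end{equation}
A bounded pair $(d,v)$ is a \emph{weak solution} with data $(d^0,v^0)$ if
\begin{equation}
\int_0^\infty\!\!\int_0^1\big[(d-\dr)\varphi_\tau+v\varphi_y+v\psi_\tau+\sigma(d)\psi_y\big]\dd y\dd\tau
+\int_0^1\big[(d^0-\dr)\varphi+v^0\psi\big]_{\tau=0}\dd y=0
\label{eq:weak}
\end{equation}
for all $\varphi,\psi\in C_c^\infty([0,\infty)\times[0,1])$ with $\varphi(\tau,1)=0$ and $\varphi(\tau,0)=c_0\psi(\tau,0)$. It is an \emph{entropy solution} if, in addition, $\partial_\tau(v^2/2+\Phi(d))+\partial_y(v\sigma(d))\le0$ in the sense of distributions in the interior.

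\begin{corollary}\label{co:pde}
Let $c$ be smooth and satisfy Assumption~\ref{as}, with $(d-\dr)c'(d)>0$ for $d\ne\dr$ and $c''(\dr)>0$. Let $(d^0,v^0)$ be measurable with values in a compact subset of $I\times\mathbb R$. Start the platoons from the cell averages of these data, with $v_0(0)=v_1(0)$. Then a subsequence of $U^N$ converges almost everywhere to an entropy solution of (\ref{eq:pde}) with values in a compact subset of $I\times\mathbb R$. For almost every $\tau$,
\[
\int_0^1\Big(\frac{v^2}2+\Phi(d)\Big)\dd y\le3e^{-\lambda\tau}\int_0^1\Big(\frac{(v^0)^2}2+\Phi(d^0)\Big)\dd y,
\]
where $\lambda>0$ depends only on $c$ and on the compact set containing the data.
\end{corollary}

The proof is given in \ref{ap:pde}. The corollary concerns the solutions obtained as limits of platoons, and uniqueness is not claimed.

\section{EVALUATION OF THE BOUNDS}
\label{s:eval}
The numbers in this section are computed from the theorems, not from simulations. Take $I=(0,\infty)$, $\dr=20\,$m and
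\[
c(d)=c_0\max\{1,\,10\,\mathrm{m}/d\},\qquad c_0=1\,\mathrm{s}^{-1}.
\]
Then $L=10\,\mathrm{ms}^{-1}$, and $V(d)=-10+10\ln(d/10)$ for $d<10$ in SI units.

Let the platoon start in a steady formation, with the initial and commanded velocities between $0$ and $30\,\mathrm{ms}^{-1}$. With an absorbing leader, all velocities stay in this range and all distances stay between $6.06\,$m and $35\,$m, for every $N$. In an emergency stop from $30\,\mathrm{ms}^{-1}$, estimate (\ref{eq:emerg}) guarantees at least $1.35\,$m. Table~\ref{tab} lists the guaranteed settling times.

\begin{table}[h]
\centering
\caption{Upper bound (\ref{eq:T}) on the time after which all velocity errors stay within $5\%$ of a step of $10\,\mathrm{ms}^{-1}$.}
\label{tab}
\begin{tabular}{|c|c|c|}
\hline
$N$ & One absorber & Two absorbers\\ \hline
10 & 43\,s & 27\,s\\ \hline
40 & 118\,s & 68\,s\\ \hline
1000 & 2161\,s & 1115\,s\\ \hline
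\end{tabular}
\end{table}

Abrupt commands require large accelerations, but smooth moderate ones do not. Let the front-sided platoon start in a steady formation, and let the initial and commanded velocities span at most $2L$. By (\ref{eq:safe}) it stays in the linear zone. Equations (\ref{eq:A})--(\ref{eq:v}) then give the transfer function from $\vr$ to $v_n$ as
\[
\frac{c_0}{s+2c_0}\big(G^n+G^{2N+1-n}\big).
\]
This is the front-sided response of \cite{MHHS} with a first-order prefilter. Its impulse response is nonnegative and has integral one. Hence, for a Lipschitz command starting at the initial velocity, no vehicle accelerates harder than the command does.

\section{CONCLUSIONS}
Wave absorption does not depend on linearity. A hardening barrier spring, matched damping and an absorbing leader keep a platoon of double integrators collision-free and string stable for manoeuvres of any size, with margins independent of its length. With a linear zone, every vehicle settles in a time of the optimal order $N$. The spacing is constant, and with the front-sided controller only the leader uses an absolute velocity or knows the commanded one.

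The pointwise guarantees need exactly matched damping. Without it we have proved only the energy decay of Theorem~\ref{th:energy}. The acceleration bound is independent of $N$ but grows with the size of the manoeuvre, and the persistent disturbances covered by Theorem~\ref{th:settle} are of size $O(1/N)$. Whether length-independent safety margins survive mismatch, actuator limits and delays remains open.

\appendix

\section{Proof of the settling estimate}
\label{ap:settle}
This appendix proves Theorem~\ref{th:settle}. Subtract $\vr(t)$ from all velocities. Equation (\ref{eq:gen}) keeps its form, with $\vr=0$ and with disturbances $w_n-\dvr$ of modulus at most $\dot\Omega$. Every input is now zero, a wave variable, or $-B_1$.

If a variable $Y$ equals $R$, its inputs are at most $Y$, and $\rho_Y\le0$ by Lemma~\ref{le:sign}. So $\dot Y\le\dot\Omega$. Likewise $Y=-R$ implies $\dot Y\ge-\dot\Omega$. Hence $\dot R\le\dot\Omega$ almost everywhere, which is (\ref{eq:R1}). Since $|p_n|\le2R$, the solution is global and admissible.

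With an absorber, the dependence of the variables on their inputs has no cycle. We assign ranks as follows.
\begin{center}
\begin{tabular}{|l|c|c|c|c|}
\hline
 & $A_n$ & $B_n$ $(1\le n\le N)$ & remaining $v_n$ & $W_n$ $(0<n<N)$\\ \hline
Front-sided & $n+1$ $(0\le n\le N)$ & $2N+2-n$ & $2N+2$ & $2N+3$\\ \hline
Rear-sided & $N+1+n$ $(0\le n<N)$ & $N+1-n$ & $2N+1$ & $2N+2$\\ \hline
Two-sided & $n+1$ $(0\le n<N)$ & $N+1-n$ & $N+1$ & $N+2$\\ \hline
\end{tabular}
\end{center}
In the first row, $v_N=A_N$ is governed by (\ref{eq:A}). In the second row, $v_0=0$ needs no rank. All other wave variables coincide with listed ones. Every rank is at most $J$, and every input is either zero or, up to sign, a variable of lower rank.

Let $\ell=\min\{R(0),L\}$ and
\[
h_j(t)=R(0)-\ell+\ell\pi_j(t)+\Omega(t),\qquad j\ge0,
\]
where $\pi_0=0$. Then $0\le h_0\le h_1\le\cdots$. For $j\ge1$ we have $h_j(0)=R(0)$ and $\dot h_j=c_0(h_{j-1}-h_j)+\dot\Omega$.

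We show by induction on $j$ that $|Y|\le h_j$ for each variable $Y$ of rank $j$. By the induction hypothesis its inputs have modulus at most $h_{j-1}$. At a time when $Y>h_j$, estimate (\ref{eq:R1}) gives $Y>h_0\ge R(t)-L$. Lemma~\ref{le:sign} with $M=R(t)$ then yields $\rho_Y\le0$. Therefore, almost everywhere on $\{Y>h_j\}$,
\[
\dot Y\le\sum_ia_i(h_{j-1}-h_j)+\dot\Omega\le c_0(h_{j-1}-h_j)+\dot\Omega=\dot h_j .
\]
As $Y(0)\le h_j(0)$, we obtain $Y\le h_j$. The second half of Lemma~\ref{le:sign} gives $-Y\le h_j$ in the same way. Thus $R\le h_J$, which is (\ref{eq:R2}).

Next we bound $\pi_J$. For $z\ge1$,
\[
\pi_J(t)\le e^{-c_0t}\sum_{i\ge0}z^{J-i}\frac{(c_0t)^i}{i!}=z^Je^{-c_0t(1-1/z)} .
\]
Given $a>0$, take $T=(\sqrt J+\sqrt a)^2/c_0$ and $z=1+\sqrt{a/J}$. Then $z^J\le e^{\sqrt{aJ}}$ and $c_0T(1-1/z)=\sqrt{aJ}+a$. Hence $\pi_J(T)\le e^{-a}$.

For i), take $a=\ln(kL/\varepsilon)$. Restarting (\ref{eq:R2}) at time $iT$ gives
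\[
R((i+1)T)\le\max\{R(iT)-L,0\}+\varepsilon/k .
\]
By induction, $R(iT)\le\max\{R(0)-iL,0\}+i\varepsilon/k$. So $R(kT)\le\varepsilon$, and $R$ is nonincreasing by (\ref{eq:R1}).

For ii), take $a=J$, so that $T=4J/c_0$ and $\pi_J(T)\le1/2$. Then $R((i+1)T)\le f(R(iT))$, where $f(r)=r-\frac12\min\{r,L\}+T\bar w$. The function $f$ is increasing. Because $2T\bar w\le L$, it satisfies $f(r)\le r$ for $r\ge2T\bar w$. Hence $R(iT)\le\max\{R(0),2T\bar w\}$ for all $i$. Between these times (\ref{eq:R1}) adds at most $T\bar w$, so $R(t)\le R(0)+3T\bar w$. \qed

\section{Proof of the energy decay}
\label{ap:energy}
This appendix proves Theorem~\ref{th:energy}. We use the multiplier method, which was applied to the linear semi-discrete wave equation with numerical viscosity in \cite{TZ}. The nonlinear spring produces an error in the multiplier identity, and a second functional absorbs it.

Set $\vr=0$, and let $C$ denote positive constants that depend only on $K$. Put $\delta_n=d_n-\dr$, $\delta_0=\delta_{N+1}=0$, $\sigma_n=\sigma(\dr+\delta_n)$ and $f_n=F_n-\sigma_n$. Define
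\[
e_n=\delta_n-\delta_{n+1},\qquad \mu_n=\frac{\delta_n+\delta_{n+1}}2,\qquad
D=v_0^2+\sum_{n=1}^N\dot\delta_n^2,\qquad \Gamma=\sum_{n=0}^Ne_n^2 .
\]
Then $\sum_nf_n^2\le K^2D$, and $E$ is comparable to $\sum v_n^2+\sum\delta_n^2$. Summation by parts gives
\begin{equation}
\dot E=-\beta v_0^2-\sum_{n=1}^Nb_n\dot\delta_n^2\le-D/K .
\label{eq:dE}
\end{equation}
The functional $H_1=\sum_{n=1}^N\delta_n\dot\delta_n=-\sum_{n=0}^Nv_ne_n$ satisfies
\begin{equation}
\dot H_1=\sum_{n=1}^N\dot\delta_n^2-\sum_{n=0}^Ne_n(\sigma_n-\sigma_{n+1})-\sum_{n=0}^Ne_n(f_n-f_{n+1})\le-\frac{\Gamma}{2K}+CD .
\label{eq:dH1}
\end{equation}

Let $\theta_n=1-n/N$ and $H_2=\sum_{n=0}^N\theta_nv_n\mu_n$. Its derivative has three parts. Since $2v_{n-1}v_n=v_{n-1}^2+v_n^2-\dot\delta_n^2$, the first is
\[
\sum_{n=0}^N\theta_nv_n\dot\mu_n=\frac{v_0^2}2-\frac1{2N}\sum_{n=1}^Nv_{n-1}v_n\le-\frac1{4N}\sum_{n=0}^Nv_n^2+CD .
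\]
For the second part, let $\Psi_n=\int_0^{\delta_n}z\,\sigma'(\dr+z)\dd z\ge\delta_n^2/(2K)$. We have
\[
\big|\mu_n(\sigma_n-\sigma_{n+1})-(\Psi_n-\Psi_{n+1})\big|=\Big|\int_{\delta_{n+1}}^{\delta_n}(\mu_n-z)\,\sigma'(\dr+z)\dd z\Big|\le Ke_n^2 .
\]
Because $\Psi_0=0$ and $\theta_N=0$, summation by parts yields
\[
\sum_{n=0}^N\theta_n\mu_n(\sigma_n-\sigma_{n+1})\le-\frac1{2KN}\sum_{n=1}^N\delta_n^2+K\Gamma .
\]
For the third part, note that $\mu_0=-e_0/2$ and $|\theta_n\mu_n-\theta_{n-1}\mu_{n-1}|\le|\delta_n|/N+|e_n|+|e_{n-1}|$. By Young's inequality,
\[
\sum_{n=0}^N\theta_n\mu_n(f_n-f_{n+1})=\mu_0f_0+\sum_{n=1}^Nf_n(\theta_n\mu_n-\theta_{n-1}\mu_{n-1})\le\frac1{4KN}\sum_{n=1}^N\delta_n^2+C(D+\Gamma).
\]
Adding the three parts gives
\begin{equation}
\dot H_2\le-\frac{E}{CN}+C(D+\Gamma).
\label{eq:dH2}
\end{equation}

Both $|H_1|$ and $|H_2|$ are at most $CE$. Put $H=E+\epsilon_1H_1+\epsilon_2H_2$. Choose first $\epsilon_1>0$ and then $\epsilon_2>0$ small, depending only on $K$. Then $E/2\le H\le3E/2$, and (\ref{eq:dE})--(\ref{eq:dH2}) give
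\[
\dot H\le-\frac\lambda NH-\lambda(D+\Gamma)
\]
for some $\lambda=\lambda(K)>0$. This proves (\ref{eq:E}), and it also shows that
\begin{equation}
\int_0^\infty(D+\Gamma)\dd t\le CE(0).
\label{eq:diss}
\end{equation}
\qed

\section{Passage to the continuum limit}
\label{ap:pde}
This appendix proves Corollary~\ref{co:pde}. Write $U=(d,v)$ and $\mathbf f(U)=(v,\sigma(d))$. An \emph{entropy pair} is a pair of $C^2$ functions $(\eta,\zeta)$ with $\nabla\zeta=\nabla\eta\,\nabla\mathbf f$. We use two published results.

\emph{Murat's lemma} \cite{Murat}. A sequence bounded in $W^{-1,\infty}_{\mathrm{loc}}$ is precompact in $H^{-1}_{\mathrm{loc}}$ if it is the sum of a sequence precompact in $H^{-1}_{\mathrm{loc}}$ and a sequence bounded in $L^1_{\mathrm{loc}}$.

\emph{DiPerna's theorem} \cite{DiPerna}. Let $\sigma$ be smooth, with $\sigma'>0$, $(d-\dr)\sigma''(d)>0$ for $d\ne\dr$, and $\sigma'''(\dr)\ne0$. Let $U^N$ take values in a fixed compact set. If $\partial_\tau\eta(U^N)+\partial_y\zeta(U^N)$ is precompact in $H^{-1}_{\mathrm{loc}}$ for every entropy pair, then a subsequence of $U^N$ converges almost everywhere.

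The conditions on $\sigma$ hold because $\sigma'=c^2$. By Theorem~\ref{th:safe}, all $U^N$ take values in one compact rectangle in $I\times\mathbb R$. So Theorem~\ref{th:energy} applies with $K$ independent of $N$, and $E(0)=O(N)$. Let $U_n=(d_n,v_n)$ and $g_n=(0,\sigma(d_n)-F_{n+1})$. By (\ref{eq:diss}),
\begin{equation}
\int_0^\infty\sum_{n=2}^{N}\big(|U_n-U_{n-1}|^2+|g_{n-1}|^2\big)\dd t=O(N).
\label{eq:small}
\end{equation}
For $1<n<N$, the equations of motion read $\dot U_n+\mathbf f(U_n)-\mathbf f(U_{n-1})=g_n-g_{n-1}$. Multiply them by $\nabla\eta(U_n)$ and put $\gamma_n=\nabla\eta(U_n)g_n$. This gives
\[
\frac{\mathrm d}{\mathrm dt}\eta(U_n)+\zeta(U_n)-\zeta(U_{n-1})=\gamma_n-\gamma_{n-1}+r_n,\qquad
r_n=O\big(|U_n-U_{n-1}|^2+|g_{n-1}|^2\big).
\]
Regard $\gamma$ and $r$ as step functions of $(\tau,y)$, and let $\langle\cdot\rangle$ denote the average over $[y-1/N,y]$. Away from the ends,
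\[
\partial_\tau\eta(U^N)+\partial_y\zeta(U^N)=\partial_y\Big(\zeta(U^N)-\langle\zeta(U^N)\rangle+\langle\gamma\rangle\Big)+Nr .
\]
An integral in $(\tau,y)$ equals $N^{-2}$ times the corresponding sum over $n$ integrated in $t$. By (\ref{eq:small}), the bracket tends to zero in $L^2$ and $Nr$ is bounded in $L^1$. The left-hand side is bounded in $W^{-1,\infty}$. The two cited results therefore give a subsequence that converges almost everywhere to a limit $(d,v)$.

To identify the limit, take test functions as in (\ref{eq:weak}), and let $\varphi_n,\psi_n$ be their values at $y=n/N$. Summation by parts gives
\[
\sum_{n=1}^N\dot d_n\varphi_n+\sum_{n=0}^N\dot v_n\psi_n=\sum_{n=1}^N\big[v_{n-1}(\varphi_n-\varphi_{n-1})+F_n(\psi_n-\psi_{n-1})\big],
\]
because the boundary terms $v_0\varphi_0+F_0\psi_0-v_N\varphi_N$ sum to zero. By (\ref{eq:diss}), the step functions of $v_{n-1}-v_n$ and of $F_n-\sigma(d_n)$ tend to zero in $L^2$. The cell averages of the data converge in $L^2$. Integrating by parts in time and letting $N\to\infty$ yields (\ref{eq:weak}).

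The entropy inequality is the limit of
\[
\frac{\mathrm d}{\mathrm dt}\Big(\frac{v_n^2}2+\Phi(d_n)\Big)+v_nF_{n+1}-v_{n-1}F_n=-c(d_n)\dot d_n^{\,2}\le0 .
\]
Finally, the decay estimate follows on dividing (\ref{eq:E}) by $N$ and using dominated convergence. \qed

\begin{thebibliography}{99}

\bibitem{AR} A.~Aw, M.~Rascle, Resurrection of ``second order'' models of traffic flow, SIAM Journal on Applied Mathematics 60 (2000) 916--938.

\bibitem{Barooah} P.~Barooah, J.~Hespanha, Error amplification and disturbance propagation in vehicle strings with decentralized linear control, in: 44th IEEE Conference on Decision and Control, 2005, pp. 4964--4969.

\bibitem{BCH} G.~Bastin, J.-M. Coron, A.~Hayat, Global boundary stabilization of 1d systems of scalar conservation laws, arXiv:2604.05054 (2026).

\bibitem{BD} D.~Bresch, B.~Desjardins, Existence of global weak solutions for a 2D viscous shallow water equations and convergence to the quasi-geostrophic model, Communications in Mathematical Physics 238 (2003) 211--223.

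\bibitem{CCS} K.~N. Chueh, C.~C. Conley, J.~A. Smoller, Positively invariant regions for systems of nonlinear diffusion equations, Indiana University Mathematics Journal 26 (1977) 373--392.

\bibitem{CEGGP} J.-M. Coron, S.~Ervedoza, S.~S. Ghoshal, O.~Glass, V.~Perrollaz, Dissipative boundary conditions for $2\times2$ hyperbolic systems of conservation laws for entropy solutions in BV, Journal of Differential Equations 262 (2017) 1--30.

\bibitem{DiPerna} R.~J. DiPerna, Convergence of approximate solutions to conservation laws, Archive for Rational Mechanics and Analysis 82 (1983) 27--70.

\bibitem{Farnam} A.~Farnam, A.~Sarlette, String stability towards leader thanks to asymmetric bidirectional controller, arXiv:1603.05498 (2016).

\bibitem{GL} J.~M. Greenberg, T.-T. Li, The effect of boundary damping for the quasilinear wave equation, Journal of Differential Equations 52 (1984) 66--75.

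\bibitem{HT} J.~Hansson, E.~Tegling, Compositional design for time-varying and nonlinear coordination, arXiv:2504.07226 (2025).

\bibitem{Hao} H.~Hao, P.~Barooah, Decentralized control of large vehicular formations: stability margin and sensitivity to external disturbances, arXiv:1108.1409 (2011).

\bibitem{Hoff} D.~Hoff, Invariant regions for systems of conservation laws, Transactions of the American Mathematical Society 289 (1985) 591--610.

\bibitem{KTP1} I.~Karafyllis, D.~Theodosis, M.~Papageorgiou, Nonlinear adaptive cruise control of vehicular platoons, arXiv:2007.07054 (2020).

\bibitem{KTP2} I.~Karafyllis, D.~Theodosis, M.~Papageorgiou, Nonlinear cruise controllers with bidirectional sensing for a string of vehicles, arXiv:2501.08227 (2025).

\bibitem{LR} E.~H. Lieb, D.~W. Robinson, The finite group velocity of quantum spin systems, Communications in Mathematical Physics 28 (1972) 251--257.

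\bibitem{Lunze} J.~Lunze, Adaptive cruise control with guaranteed collision avoidance, IEEE Transactions on Intelligent Transportation Systems 20 (2019) 1897--1907.

\bibitem{MHHS} D.~Martinec, I.~Herman, Z.~Hur\'ak, M.~\v{S}ebek, Wave-absorbing vehicular platoon controller, European Journal of Control 20 (2014), arXiv:1311.2095.

\bibitem{MHS} D.~Martinec, I.~Herman, M.~\v{S}ebek, A travelling wave approach to a multi-agent system with a path-graph topology, arXiv:1410.0474 (2014).

\bibitem{Monteil} J.~Monteil, G.~Russo, R.~Shorten, On $\mathcal L_\infty$ string stability of nonlinear bidirectional asymmetric heterogeneous platoon systems, arXiv:1801.07564 (2018).

\bibitem{Murat} F.~Murat, L'injection du c\^one positif de $H^{-1}$ dans $W^{-1,q}$ est compacte pour tout $q<2$, Journal de Math\'ematiques Pures et Appliqu\'ees 60 (1981) 309--322.

\bibitem{OConnor} W.~J. O'Connor, Wave-based analysis and control of lump-modeled flexible robots, IEEE Transactions on Robotics 23 (2007) 342--352.

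\bibitem{Seiler} P.~Seiler, A.~Pant, K.~Hedrick, Disturbance propagation in vehicle strings, IEEE Transactions on Automatic Control 49 (2004) 1835--1841.

\bibitem{Swaroop} D.~Swaroop, J.~K. Hedrick, String stability of interconnected systems, IEEE Transactions on Automatic Control 41 (1996) 349--357.

\bibitem{TZ} L.~T. Tebou, E.~Zuazua, Uniform boundary stabilization of the finite difference space discretization of the 1-d wave equation, Advances in Computational Mathematics 26 (2007) 337--365.

\bibitem{Trakas} P.~S. Trakas, C.~P. Bechlioulis, T.~Berger, Safe platooning under input constraints with link-wise velocity string stability, arXiv:2610.39964 (2026).

\end{thebibliography}

\end{document}
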